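# On the limits of Bayesian posterior processes in linear economic models

Claude

*Autonomous unpublished manuscript*

## An exact count of the equations

I determine exactly which linear equations a Bayesian observer learns about the coefficients of a regression whose regressors depend on past observations. For any prior density and bounded regressors, the limiting posterior is carried by, and has a density on, the set of parameters whose predictions differ from the true ones by a square-summable sequence. The errors need no moments or shape restriction, and only a logarithm more regularity than finite Fisher information. This logarithm cannot be weakened. For unrestricted regressors and smooth positive error densities I obtain a necessary and sufficient condition. The results are applied to a monopolist who does not know its demand curve.

## 1. Introduction

Let an observer see, one date at a time, pairs $(x_t,y_t)$ generated by $y_t=\Theta\cdot x_t+\varepsilon_t$, where $\Theta\in\mathbb R^d$ is unknown and the shocks $\varepsilon_t$ are hidden. The observer revises a prior by Bayes' rule and may choose the regressors in the light of what has been seen. We ask what this observer knows in the limit.

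Nyarko (1991, theorem 2.2) showed that each finite limit point $x$ of the regressors supplies one equation: the observer learns $\Theta\cdot x$. This is a lower bound on what is learnt. It leaves open the case that commonly arises under optimal control, where the action converges and there are fewer limit points than unknowns.

We replace the bound by an exact count. Let $N$ be the random subspace of vectors $v$ with $\sum_t(v\cdot x_t)^2<\infty$. There are three main results.

First, for a prior with a density and bounded regressors, the observer learns $a\cdot\Theta$ if $a$ is orthogonal to $N$. For every other $a$ the limiting belief about $a\cdot\Theta$ has a density. The error density may be multimodal or heavy-tailed, may have kinks, and may vanish on intervals. It must satisfy one integral condition, slightly stronger than finite Fisher information.

Second, this condition is sharp. Finite Fisher information is not enough, and the result fails if any weight tending to zero is inserted in the integral.

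Third, if the regressors are unrestricted and the error density $f$ is smooth and positive, the count is exact for every decision rule if and only if $(\log f)''$ lies between two negative constants.

We also strengthen Nyarko's conclusion under that paper's own hypotheses. Section 2 states the count, section 3 gives examples and the converse results, section 4 treats the monopolist, and section 5 concludes. The proofs are collected in the appendix.

### Relationship to existing literature

Square summability is the classical criterion for a *fixed* shift of an i.i.d. sequence with finite Fisher information to escape certain detection [Kakutani (1948), Shepp (1965)]. Here there is a continuum of parameters, and $N$ depends on the entire sample path, so pairwise comparisons do not suffice.

Lai and Wei (1982) proved least squares consistent when the smallest eigenvalue of the moment matrix outgrows the logarithm of the largest. Du, Nair, and Janson (2025) use the same condition for their general theorem on normal approximation of the posterior with normal errors. With an intercept, it requires the smallest eigenvalue to outgrow $\log n$. Our results require no rate of growth, but they hold at almost every parameter rather than at every parameter.

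The closest results are Bayesian. For normal errors and a normal prior the posterior is explicit, and the exact criterion is due to Sternby (1977) and Rootzén and Sternby (1984). Kaji, Kandori, and Yamamoto (2026, lemma 3) use a version of it to study incomplete learning. Hu (1996) obtains consistency from divergence of the smallest eigenvalue for discrete priors with finite Fisher information, and for continuous priors with log-concave errors; see also Hu (1997). We drop log-concavity, describe partial learning, and locate the regularity threshold.

We know the detailed hypotheses of Hu's second result only through Pronzato (2008, section 7.3.2), who reports them as $f>0$, $(\log f)''<0$, and a prior with a density. Theorem 3.3 shows that in this form the statement needs a restriction on the regressors or a uniform bound on $(\log f)''$. Otherwise it fails for logistic errors.

## 2. The exact number of equations

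The model is

$$y_t=\Theta\cdot x_t+\varepsilon_t,\qquad t\ge1. \tag{1}$$

An intercept corresponds to a first coordinate of $x_t$ equal to one. The parameter $\Theta$ has prior $\mu_0$, and a random element $U$ collects all exogenous variables and randomizations. The variables $\Theta,U,\varepsilon_1,\varepsilon_2,\dots$ are independent, with known laws. A *rule* specifies each $x_t$ as a measurable function of $(U,y_1,\dots,y_{t-1})$.

Let $\mu_n$ be the law of $\Theta$ given $\mathcal F_n=\sigma(U,y_1,\dots,y_n)$. By Bayes' rule it depends only on $(x_t,y_t)_{t\le n}$. Almost surely $\mu_n$ converges weakly to $\mu_\infty$, the law of $\Theta$ given all the data [Nyarko (1991, lemma 2.1)].

Write $\|v\|_A^2=v^\top Av$, and define

$$V_n=I_d+\sum_{t\le n}x_tx_t^\top,\qquad \eta_t=x_t^\top V_t^{-1}x_t,\qquad N=\Big\{v:\sum_t(v\cdot x_t)^2<\infty\Big\}.$$

The number $\eta_t\in[0,1)$ is the leverage of date $t$. The matrices $V_n^{-1}$ decrease to a limit with range $N$, because $v^\top V_nv\le C$ is equivalent to $vv^\top\le CV_n^{-1}$. Thus $d-\dim N$ is the number of eigenvalues of $V_n$ that diverge.

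We say that *the count is exact* on a sample path if

$$\mu_\infty(\Theta+N)=1 \tag{2}$$

and $\mu_\infty$ is absolutely continuous with respect to Lebesgue measure on $\Theta+N$. The observer then learns precisely $d-\dim N$ independent equations. In particular, learning is complete ($\mu_\infty=\delta_\Theta$) if and only if $N=\{0\}$.

**Assumption A.** The prior has a Lebesgue density $p_0$.

**Assumption B.** The errors have a common density $f$ with finite Fisher information. That is, $g=\sqrt f$ is locally absolutely continuous and $\mathcal I=4\|g'\|_2^2<\infty$.

We measure the regularity of the errors by

$$\omega(s)=\sup_{|h|\le s}\|g'(\cdot+h)-g'\|_2 .$$

Assumption B already implies that $\omega(s)\to0$ as $s\to0$.

**Theorem 2.1.** *Let Assumptions A and B hold, and suppose that*

$$\int_0^1\omega(s)^2\,\frac{ds}{s}<\infty. \tag{3}$$

*Then, under any rule, the count is exact on almost every sample path on which the regressors are bounded.*

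This follows from a theorem that allows unbounded regressors and also gives the speed of learning.

**Theorem 2.2.** *Let Assumptions A and B hold, and put $\Gamma=\sum_t\eta_t\,\omega(\eta_t^{1/6})^2$. Under any rule, the count is exact on almost every sample path with $\Gamma<\infty$. Moreover,*

$$\lim_{M\to\infty}\ \sup_n\ \mathrm E\Big[1_{\{\Gamma<\infty\}}\,\mu_n\{\theta:\|\theta-\Theta\|_{V_n}>M\}\Big]=0. \tag{4}$$

So the posterior contracts at the scale $V_n^{-1/2}$ in all directions at once, with no logarithmic loss.

The proof compares $\Theta$ with a second draw from the posterior, using the familiar fact that both have the same joint law with the data. An integration by parts in a smoothed model shows that the score is of moderate size at both points. A monotonicity inequality shows that the two scores would be far apart if the two points were.

Without Assumptions A and B, nearly square-summable prediction errors can still be guaranteed.

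**Proposition 2.3.** *Let the prior be arbitrary, and let the laws of the independent errors form a tight family. Almost surely, for every $\theta$ in the support of $\mu_\infty$ and every $K$,*

$$\#\{t:|x_t|\le K,\ |(\theta-\Theta)\cdot x_t|>\delta\}=O\big(\delta^{-2}\log(1/\delta)\big)\quad\text{as }\delta\to0. \tag{5}$$

Bounded second moments imply tightness, and the proof needs only that $\varepsilon_t$ be independent of $(x_1,\dots,x_t,\varepsilon_1,\dots,\varepsilon_{t-1})$. The proposition therefore covers the setting of Nyarko's theorem 2.2, whose conclusion amounts to the finiteness of the left side of (5).

## 3. Examples and counter-examples

*Example 1 (error laws).* Condition (3) holds whenever $\omega(s)=O(s^a)$ for some $a>0$. This covers the Laplace law and gamma laws with shape above two. For normal, logistic, Student and Cauchy errors, and for finite normal mixtures, $g''\in L^2$ and so $\omega(s)=O(s)$. For these laws Theorem 2.2 applies whenever $\sum_t\eta_t^{4/3}<\infty$.

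*Example 2 (a convergent regressor).* Let $y_t=\alpha+\beta X_t+\varepsilon_t$, and consider a path on which $X_t$ has a finite limit $X_\infty$. Limit points give one equation in two unknowns. Under the hypotheses of Theorem 2.1, both unknowns are learnt if and only if $\sum_t(X_t-X_\infty)^2=\infty$, however slowly the sum diverges.

*Counter-examples.* We now show that the restrictions on the prior, on the errors and on the regressors are all needed. The first example is in the spirit of the least squares examples of Lai and Robbins (1981) and Lai and Wei (1982).

**Proposition 3.1.** *In Example 2 with standard normal errors, there are a singular prior and a rule under which, almost surely, $X_t$ converges, $N=\{0\}$, and $\beta$ is not learnt.*

The next result shows that (3) is sharp. A comparable logarithm appears in the strong law for weighted averages of Jamison, Orey, and Pruitt (1965).

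**Theorem 3.2.** *Let $\tau:(0,1]\to[0,1]$ be measurable, with $\tau(s)\to0$ as $s\to0$. There is an infinitely differentiable density with mean zero and finite variance that satisfies Assumption B and*

$$\int_0^1\omega(s)^2\,\tau(s)\,\frac{ds}{s}<\infty,$$

*together with a rule with $d=2$ and $|x_t|\le2$, such that for every prior with a density, almost surely $N=\{0\}$ and $\mu_\infty\ne\delta_\Theta$.*

When the regressors are unrestricted, the shape of the density decides the matter.

**Theorem 3.3.** *Let $f$ satisfy Assumption B and be positive and twice continuously differentiable. Put $\ell=\log f$.*

*(a) Property (2) holds almost surely for every $d$, every rule and every prior with a density if and only if $\sup\ell''<0$.*

*(b) The count is almost surely exact for every $d$, every rule and every such prior if and only if $\sup\ell''<0$ and $\inf\ell''>-\infty$.*

*The failures already occur for $d=2$. If $\sup\ell''\ge0$, some rule gives $N=\{0\}$ and incomplete learning almost surely. If $\sup\ell''<0$ and $\inf\ell''=-\infty$, some rule gives $N\neq\{0\}$ and complete learning almost surely.*

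The rules that prevent learning hold the direction of the regressors fixed until an unusually uninformative batch of errors occurs. They then turn the direction slightly. The moment matrix registers the turn, while the likelihood hardly does.

## 4. An application to optimal control

Kiefer and Nyarko (1989) and Nyarko (1991, section 4) study an agent who controls one regressor. Take a monopolist with demand

$$q_t=\alpha+\beta_1p_t+\beta_2z_t+\varepsilon_t .$$

Prices $p_t$ lie in a compact set, and the exogenous $z_t$ are i.i.d., bounded and nondegenerate. The price may be set before or after $z_t$ is seen. When the limiting price is constant or linear in $z_t$, limit points give only two equations [Nyarko (1991, propositions 4.2 and 4.3)]. We can decide the third.

**Proposition 4.1.** *Let Assumptions A and B and condition (3) hold. Under any pricing policy, on almost every sample path, learning is incomplete if and only if there are numbers $a,b$, which may depend on the path, with*

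$$\sum_t(p_t-a-bz_t)^2<\infty .$$

*In that case the monopolist learns $\alpha+\beta_1a$ and $\beta_2+\beta_1b$, and its limiting belief about $\beta_1$ has a density.*

## 5. Conclusion

For a prior with a density, the number of equations learnt equals the number of divergent eigenvalues of the moment matrix in two broad cases. With bounded regressors it is enough that (3) hold. With unrestricted regressors and a smooth positive density, the two-sided curvature bound is necessary and sufficient. Condition (3) is sharp among the weighted conditions of Theorem 3.2. We do not claim that it is necessary for each individual density, or that the exponent $1/6$ in Theorem 2.2 is the best possible.

## Appendix

The letter $C$ denotes constants that do not depend on dates or on the variables $s,H,R$ below. Dates with $x_t=0$ are omitted from sums and products. Put $\mathcal G_n=\sigma(\Theta,\mathcal F_n)$. For a matrix $A$, let $|A|_n$ be the Frobenius norm of $V_n^{-1/2}AV_n^{-1/2}$, so that $|v^\top Av|\le|A|_n\|v\|_{V_n}^2$.

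The modulus $\omega$ is bounded, nondecreasing, subadditive, and positive on $(0,\infty)$. Hence

$$\omega(\lambda s)\le(1+\lambda)\,\omega(s),\qquad \omega(s)\ge s\,\omega(1)/2\quad\text{for }s\le1. \tag{6}$$

We begin with four lemmas. The first is a form of the recursion of Lai and Wei (1982).

**Lemma A.1.** *Let $\xi_t$ be $\mathcal G_t$-measurable, with mean zero and variance $\sigma_t^2$ given $\mathcal G_{t-1}$. With sums over $t\le n$,*

$$\mathrm E\Big\|\sum\xi_tx_t\Big\|_{V_n^{-1}}^2\le \mathrm E\sum\eta_t\sigma_t^2,\qquad \mathrm E\Big|\sum\xi_tx_tx_t^\top\Big|_n^2\le \mathrm E\sum\eta_t^2\sigma_t^2 .$$

*Also, $\|\sum b_tx_t\|_{V_n^{-1}}^2\le\sum b_t^2$ for any numbers $b_t$.*

*Proof.* Both norms are Euclidean and $\mathcal G_{n-1}$-measurable. They decrease in $n$, since $V_n^{-1/2}V_{n-1}^{1/2}$ is a contraction. The norms of $x_n$ and $x_nx_n^\top$ are $\eta_n^{1/2}$ and $\eta_n$. Expand the square, condition on $\mathcal G_{n-1}$, and use induction. The last claim follows from $|v\cdot\sum b_tx_t|\le(\sum b_t^2)^{1/2}\|v\|_{V_n}$. ∎

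Let $\psi=-2g'/g$ on $\{g>0\}$, and $\psi=0$ elsewhere. Then $\psi g=-2g'$ almost everywhere, $\int\psi f=0$, and $\int\psi^2f=\mathcal I$. With $k(h)=1/(\pi\cosh h)$, define

$$g_s=\int g(\cdot-sh)\,k(h)\,dh,\qquad f_s=g_s^2/\|g_s\|_2^2,\qquad \psi_s=-2g_s'/g_s .$$

**Lemma A.2.** *For $0<s\le1$:*

*(a) $|\psi_s^{(j)}|\le Cs^{-j-1}$ for $j=0,1,2$.*

*(b) $\|\sqrt{f_s}-g\|_2+|\int\psi_sf|\le Cs\,\omega(s)$ and $\int(\psi_s-\psi)^2f\le C\omega(s)^2$. Also $\int\psi_s'f\to\mathcal I$ as $s\to0$.*

*(c) $0\le\int\psi_s'f_s\le C$ and $\int(\psi_s')^2f_s\le C\omega(s)^2/s^2$.*

*Proof.* Since $|k^{(j)}|\le Ck$ for $j\le3$, we have $|g_s^{(j)}|\le Cs^{-j}g_s$. This gives (a).

Because $k$ is even, $g_s-g=\int[g(\cdot-sh)-g+shg']\,k(h)\,dh$, and the bracket has norm at most $s|h|\,\omega(s|h|)$. The functions $g_s'-g'$ and $sg_s''$ are the integrals of $g'(\cdot-sh)-g'$ against $k$ and $k'$. Minkowski's inequality and (6) give

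$$s^{-1}\|g_s-g\|_2+\|g_s'-g'\|_2+s\|g_s''\|_2\le C\omega(s). \tag{7}$$

Part (b) follows from (a), (7), and the relations

$$\|\sqrt{f_s}-g\|_2\le2\|g_s-g\|_2,\qquad (\psi_s-\psi)g=\psi_s(g-g_s)+2(g'-g_s'),$$

$$\int\psi_sf=\int(g-g_s)(\psi_sg-2g_s'),\qquad \int\psi_s'f=\int\psi_s\psi f .$$

For (c), note that $\|g_s\|_2$ is bounded away from zero, and that $\int\psi_s'f_s=4\|g_s'\|_2^2/\|g_s\|_2^2$. Integrating the derivative of $(g_s')^3/g_s$ gives $\int(g_s')^4/g_s^2=3\int(g_s')^2g_s''/g_s$. Hence $\|(g_s')^2/g_s\|_2\le3\|g_s''\|_2$, an inequality of the type in Lions and Villani (1995). Since $\psi_s'g_s=-2g_s''+2(g_s')^2/g_s$, (7) completes the proof. ∎

In the next lemma the rule is such that $\Gamma$ is bounded by a constant for all data sequences. Let $P$ be the law of $(\Theta,U,y_1,y_2,\dots)$. Let $\tilde P$ be its law under the same rule when the prior is standard normal and $\varepsilon_t$ has density $f_{s_t}$ given $\mathcal G_{t-1}$, where $s_t=\eta_t^{1/2}$ and $f_0=f$. The posterior $\tilde\mu_n$ in this model has density and information matrix

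$$\tilde p_n(\theta)\propto e^{-|\theta|^2/2}\prod_{t\le n}f_{s_t}(y_t-\theta\cdot x_t),\qquad J_n=\int(\nabla\log\tilde p_n)(\nabla\log\tilde p_n)^\top\,\tilde p_n .$$

Let $S_n=\sum_{t\le n}\psi(\varepsilon_t)x_t$.

**Lemma A.3.** *(a) $P\ll\tilde P$. (b) $\sup_n\tilde{\mathrm E}\operatorname{tr}(V_n^{-1}J_n)<\infty$. (c) The sequence $\|S_n\|_{V_n^{-1}}$ is bounded in $P$-probability.*

*Proof.* Note that $\sum\eta_t\omega(s_t)^2\le\Gamma$.

(a) On $\mathcal G_n$ the density of $P$ with respect to $\tilde P$ is

$$L_n=\frac{p_0(\Theta)}{\tilde p_0(\Theta)}\prod_{t\le n}(1+\xi_t)^{-2},\qquad \xi_t=\frac{\sqrt{f_{s_t}(\varepsilon_t)}}{g(\varepsilon_t)}-1>-1 .$$

Under $P$, the conditional mean of $\xi_t$ is $-\frac12\|\sqrt{f_{s_t}}-g\|_2^2$, and its conditional second moment is at most $\|\sqrt{f_{s_t}}-g\|_2^2$. By Lemma A.2(b) these have bounded sums. So $\sum\xi_t$ and $\sum\xi_t^2$ converge, and $L_n$ has a finite limit, $P$-almost surely. For locally absolutely continuous measures this implies $P\ll\tilde P$ [Shiryaev (1996, section VII.6)].

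(b) We integrate by parts in $\theta$, which Lemma A.2(a) and the normal factor justify. This gives

$$J_n=\tilde{\mathrm E}\Big[I_d+\sum_{t\le n}\psi_{s_t}'(\varepsilon_t)\,x_tx_t^\top\,\Big|\,\mathcal F_n\Big].$$

Split $\psi_{s_t}'(\varepsilon_t)$ into its $\tilde P$-mean given $\mathcal G_{t-1}$ and a remainder. By Lemma A.2(c), $I_d$ and the means contribute a matrix at most $CV_n$. The remainders contribute a matrix $A$ with

$$\tilde{\mathrm E}|A|_n^2\le C\,\tilde{\mathrm E}\sum\eta_t^2\,\omega(s_t)^2/s_t^2\le C,$$

by Lemmas A.1 and A.2(c). Finally, $\operatorname{tr}(V_n^{-1}A)\le\sqrt d\,|A|_n$.

(c) The expectation in (b) is the second moment of the $V_n^{-1}$-norm of

$$\nabla\log\tilde p_n(\Theta)=\sum_{t\le n}\psi_{s_t}(\varepsilon_t)x_t-\Theta .$$

This norm is therefore bounded in $\tilde P$-probability, and by (a) in $P$-probability. Also $\|\Theta\|_{V_n^{-1}}\le|\Theta|$. Under $P$, the variables $(\psi_{s_t}-\psi)(\varepsilon_t)$ have conditional variances at most $C\omega(s_t)^2$, and conditional means $b_t$ with $\sum b_t^2\le C$. Lemma A.1 bounds the second moment of $\|\sum_{t\le n}(\psi_{s_t}-\psi)(\varepsilon_t)x_t\|_{V_n^{-1}}$ uniformly in $n$. ∎

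The score $\psi$ need not be increasing. The next lemma approximates it by functions that are increasing on average over a prescribed range.

**Lemma A.4.** *There are $c\in(0,1)$, a function $w_\infty$ with $|w_\infty|\le\frac12$, and bounded functions $\phi_H,w_H$ for $H>0$, such that $\int w_Hf\ge c$ and*

$$(z-z^*)\big(\phi_H(z)-\phi_H(z^*)\big)\ge(z-z^*)^2\big(w_H(z)+w_H(z^*)\big)\quad\text{if }|z-z^*|\le H, \tag{8}$$

$$\int(\phi_H-\psi)^2f\le C\omega(H^{1/3})^2,\qquad |w_H-w_\infty|\le CH^{-2/3}. \tag{9}$$

*Proof.* Choose $K$ with $P(|\varepsilon_1|>K)\le\frac14$, and let $w_\infty(z)=\frac12-1_{\{|z|>K\}}$. Put $s=bH^{1/3}$. By Lemma A.2 we can fix $b$ large, and then $H_0$ small, so that for $H\le H_0$ we have $s\le1$, $H\sup|\psi_s''|\le\mathcal I/4$ and $\int\psi_s'f\ge\mathcal I/2$.

For $H\le H_0$ take $\phi_H=\psi_s$ and $w_H=\psi_s'/2-\mathcal I/8$. The mean value theorem gives (8), and Lemma A.2 with (6) gives (9).

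For $H>H_0$ take $\phi_H(z)=\max(-K,\min(z,K))$ and $w_H=w_\infty$. Then (8) is an equality if both points lie in $[-K,K]$. Otherwise its right side is nonpositive and its left side is nonnegative. The first bound in (9) holds because $\omega(H_0^{1/3})>0$.

In both cases $c=\min(\mathcal I/8,1/4)$ serves. ∎

**Proof of Theorem 2.2.** For an integer $\gamma$, modify the rule by setting the regressors to zero from the first date at which a partial sum of $\Gamma$ would exceed $\gamma$. On $\{\Gamma\le\gamma\}$ this changes neither the data nor the posteriors. Since $P(\gamma<\Gamma<\infty)\to0$, we may assume that $\Gamma\le\gamma$ for all data sequences. By (6), $\sum\eta_t^{4/3}\le C$.

*Step 1: proof of (4).* Fix $n$, and write $u^\circ=u-\int uf$ for a function $u$. For $R\in\{1,2,4,\dots\}$, let $\phi_{t,R}$ and $w_{t,R}$ be the functions of Lemma A.4 with $H=R\eta_t^{1/2}$. For an integer $m$, define

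$$A_R=\sum_{t\le n}(\phi_{t,R}-\psi)^\circ(\varepsilon_t)\,x_t,\qquad B_R=\sum_{t\le n}(w_{t,R}-w_\infty)^\circ(\varepsilon_t)\,x_tx_t^\top,$$

$$B=\sum_{m<t\le n}w_\infty^\circ(\varepsilon_t)\,x_tx_t^\top .$$

Lemma A.1, (6) and (9) give

$$\mathrm E\|A_R\|_{V_n^{-1}}^2\le CR^{2/3},\qquad \mathrm E|B_R|_n^2\le CR^{-4/3},\qquad \mathrm E|B|_n^2\le \mathrm E\sum_{t>m}\eta_t^2 .$$

Let $\epsilon>0$ and $\kappa=c/8$. The numbers $R^{-4/3}$ are summable over powers of two. By Chebyshev's inequality and Lemma A.3(c), there are $R_0,m,M$, independent of $n$, such that with probability at least $1-\epsilon$,

$$\begin{gathered}\|A_R\|_{V_n^{-1}}\le\kappa R\ \text{ and }\ |B_R|_n\le\kappa\quad\text{for all }R\ge R_0,\\ |B|_n\le\kappa,\qquad \|S_n\|_{V_n^{-1}}\le M,\qquad \|\Theta\|_{V_{m\wedge n}}\le M.\end{gathered} \tag{10}$$

Draw $\Theta^*$ from $\mu_n$, independently of $\Theta$ given $\mathcal F_n$. Put $\varepsilon_t^*=y_t-\Theta^*\cdot x_t$, and mark with a star the quantities computed from these. The pairs $(\Theta,\text{data})$ and $(\Theta^*,\text{data})$ have the same law. So (10) and its starred version both hold with probability at least $1-2\epsilon$. We work on that event.

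Let $D=\Theta^*-\Theta$, $r=\|D\|_{V_n}$, and $h_t=D\cdot x_t=\varepsilon_t-\varepsilon_t^*$. Suppose $r>R_0$, and take the power of two with $r\le R<2r$. For $t\le n$ we have $|h_t|\le\|D\|_{V_t}\eta_t^{1/2}\le R\eta_t^{1/2}$, so (8) applies. The centering constants cancel, and summation gives

$$\sum_{t\le n}h_t^2\big(w_{t,R}(\varepsilon_t)+w_{t,R}(\varepsilon_t^*)\big)\le D\cdot(S_n+A_R-S_n^*-A_R^*)\le2Mr+4\kappa r^2 .$$

On the other hand, $w_{t,R}\ge c+(w_{t,R}-w_\infty)^\circ+w_\infty^\circ$ and $|w_\infty^\circ|\le1$. Since $\sum_{t\le n}h_t^2=r^2-|D|^2$, this yields

$$\sum_{t\le n}h_t^2\,w_{t,R}(\varepsilon_t)\ge(c-2\kappa)r^2-\|D\|_{V_{m\wedge n}}^2\ge(c-2\kappa)r^2-4M^2,$$

and likewise with stars. Together these give $cr^2\le2Mr+8M^2$. Thus, with probability at least $1-2\epsilon$, $r$ is bounded by a constant independent of $n$. This is (4).

*Step 2: proof of (2).* Let $\epsilon(M)$ be the supremum in (4). For $m\le n$ we have $\mathrm E\,\mu_n\{\|\theta-\Theta\|_{V_m}>M\}\le\epsilon(M)$. The set is open, so weak convergence and Fatou's lemma give the same bound for $\mu_\infty$. Let $m\to\infty$, and then $M\to\infty$.

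*Step 3: absolute continuity.* By Lemma A.3(b) and Fatou's lemma, $\liminf\operatorname{tr}(V_n^{-1}J_n)<\infty$ almost surely under $\tilde P$, and hence under $P$. Fix such a path, on which also $\tilde\mu_n\to\tilde\mu_\infty$ and $N\ne\{0\}$. Along a subsequence $J_n\le K^2V_n$ for some $K$, so

$$\int|\tilde p_n(\theta+v)-\tilde p_n(\theta)|\,d\theta\le\int|v\cdot\nabla\tilde p_n|\le\|v\|_{J_n}\le K\|v\|_{V_n}.$$

On $N$, $\sup_n\|v\|_{V_n}$ is a finite norm. Total variation is lower semicontinuous under weak convergence. Hence there is $K'$ with

$$|\tilde\mu_\infty(A+v)-\tilde\mu_\infty(A)|\le K'|v|$$

for all Borel sets $A$ and all $v\in N$.

Let $A$ be a Lebesgue null Borel subset of $\Theta+N$. By Fubini's theorem, $\tilde\mu_\infty(A+v)=0$ for almost every $v\in N$. Letting $v\to0$ through such points gives $\tilde\mu_\infty(A)=0$. Finally, $P\ll\tilde P$ and Bayes' formula imply that $\mu_\infty\ll\tilde\mu_\infty$, $P$-almost surely. Q.E.D.

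**Proof of Theorem 2.1.** We show that $\sup|x_t|\le K$ implies $\Gamma<\infty$. The argument is the elliptical potential count of the bandit literature [Lattimore and Szepesvári (2020, chapter 19)].

Let $j\ge1$, let $T$ be a finite set of dates with $\eta_t>2^{-j}$, and let $\Sigma=\sum_T\eta_t$. Put $W_t=I_d+\sum_{i\in T,\,i\le t}x_ix_i^\top$, so that $W_t\le V_t$. For $t\in T$,

$$\eta_t\le x_t^\top W_t^{-1}x_t=1-\frac{\det W_{t-1}}{\det W_t}\le\log\frac{\det W_t}{\det W_{t-1}} .$$

Since $\#T\le2^j\Sigma$, we get $\Sigma\le d\log(1+K^22^j\Sigma)$, and so $\Sigma\le Cj$ with $C$ depending only on $d$ and $K$. Thus $\sum_t\eta_t1_{\{\eta_t>2^{-j}\}}\le Cj$. With $a_j=\omega(2^{-j/6})^2$, which decreases to zero,

$$\Gamma\le\sum_{j\ge1}Cj\,(a_{j-1}-a_j)=C\sum_{j\ge0}a_j .$$

The last sum is finite by (3). Q.E.D.

**Proof of Proposition 2.3.** Draw $\Theta^*$ from $\mu_\infty$, independently of $\Theta$ given the data, and define $D$ and $\varepsilon_t^*$ as above. By tightness there is $c>0$ with $\mathrm E[\arctan\varepsilon_t-\arctan(\varepsilon_t-\delta)]\ge c\delta$ for all $t$ and all $\delta\in(0,1]$.

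Fix an integer $K$. For $\delta=2^{-j}$, take a $\delta/K$-net of the ball of radius $2^j$ with at most $C4^{jd}$ points. For $v$ in the net, let $T_v$ consist of the first $n_j=\lceil Aj4^j\rceil$ dates with $|x_t|\le K$ and $v\cdot x_t>2\delta$, or of all such dates if there are fewer.

Consider the sums over $T_v$ of $\arctan(\varepsilon_t-\delta)$ and of $\arctan\varepsilon_t^*$, with each term centered. Each is a martingale sum, in its own filtration, of at most $n_j$ bounded terms. By the Azuma–Hoeffding inequality, each reaches $cn_j\delta/2$ in absolute value with probability at most $2\exp(-c^2n_j\delta^2/2\pi^2)$. For large $A$ these bounds are summable over $v$ and $j$. So almost surely no such deviation occurs for large $j$.

For large $j$, take $v$ within $\delta/K$ of $D$. On $T_v$ we have $\varepsilon_t^*<\varepsilon_t-\delta$. If $\#T_v=n_j$, then

$$0<\sum_{T_v}[\arctan(\varepsilon_t-\delta)-\arctan\varepsilon_t^*]<-cn_j\delta+cn_j\delta,$$

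which is impossible. So fewer than $n_j$ dates have $|x_t|\le K$ and $D\cdot x_t>3\delta$. The same holds for $-D$ by symmetry. Hence (5) holds for $\mu_\infty$-almost every $\theta$. The vectors $\theta-\Theta$ that satisfy (5) for all $K$ form a linear subspace, which is closed. So (5) holds on the support. Q.E.D.

**Proof of Proposition 3.1.** With probability $\frac12$ let $(\alpha,\beta)=(0,0)$. Otherwise let $\beta=1$ and let $\alpha$ be standard normal. Put $X_1=0$ and $X_{t+1}=X_t-y_t/(t+1)$.

Given $\beta=1$, $-X_t$ is the posterior mean of $\alpha$ after $t-1$ observations. So $X_t\to-\alpha$, and the $y_t$ are independent centered normals with variances $1+1/t$. Given $\beta=0$ they are independent standard normals. The squared Hellinger distances between corresponding factors are $O(t^{-2})$, hence summable, so the two laws of the data are equivalent [Kakutani (1948)]. Thus $\beta$ is not learnt.

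Given $\beta=1$, the vector $(X_t+\alpha)_{t\le n}$ is centered normal, and its covariance matrix $\Sigma_n$ has trace $\sum_{t\le n}1/t$. Therefore

$$\mathrm E\exp\Big(-\tfrac12\sum_{t\le n}(X_t+\alpha)^2\Big)=\det(I_n+\Sigma_n)^{-1/2}\le(1+\operatorname{tr}\Sigma_n)^{-1/2}\to0 .$$

So $X_t$ converges and $\sum(X_t-X_\infty)^2=\infty$ almost surely. By equivalence the same holds given $\beta=0$. Hence $N=\{0\}$. Q.E.D.

Theorems 3.2 and 3.3 rest on one construction. For a nonzero integrable $q\ge0$, put

$$\Delta(q,h)=\sup_{|s|\le h}\int|q(z+s)-q(z)|\,dz\Big/\int q .$$

This is continuous in $q\in L^1$, nondecreasing in $h$, and at most $h\int|q'|/\int q$ for absolutely continuous $q$.

A *block* is a unit vector $u\in\mathbb R^m$. A *run* of it, at scale $\lambda$ and slope $c$, uses the regressors $\lambda u_i(1,c)\in\mathbb R^2$ for $i=1,\dots,m$. Write the vector of errors in the run as $e=\zeta u+e^\perp$, with $e^\perp$ orthogonal to $u$. Observing the run is equivalent to observing

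$$e^\perp\quad\text{and}\quad Z=\lambda\,\Theta\cdot(1,c)+\zeta .$$

Let $\pi$ be the density of $\zeta$ given $e^\perp$. It is observable, and up to translation and normalization it equals $z\mapsto\prod_if(e_i+u_iz)$. Under Assumption B,

$$\mathrm E\int|\pi'|=\mathrm E\Big|\sum_iu_i\psi(e_i)\Big|\le\sqrt{\mathcal I}. \tag{11}$$

**Lemma A.5.** *Let Assumption B hold. Suppose that for each $j\ge1$ there are a block $u^j$ and a positive integer $T_j$ with $P(\Delta(\pi,1)\le2^{-j})\ge j/T_j$. Put $\Lambda_0=1$ and $\Lambda_j=\Lambda_{j-1}2^{jT_j}$. Then there is a rule with $|x_t|\le2\sup_{i,j}\Lambda_j|u_i^j|$ under which, for every prior with a density, almost surely $N=\{0\}$ and $\mu_\infty\ne\delta_\Theta$.*

*Proof.* Let $c_1=0$. In stage $j$, run $u^j$ at slope $c_j$ and at the successive scales $\Lambda_{j-1}2^{jl}$, $l=1,\dots,T_j$. Stop at the first *success*, meaning a run with $\Delta(\pi,1)\le2^{-j}$. Let $\lambda_j$ be the last scale used, and set $c_{j+1}=c_j+1/\lambda_j$. Since $\lambda_1\ge2$ and $\lambda_{j+1}\ge2\lambda_j$, the slopes increase to some $c_\infty\le1$, and

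$$1\le\lambda_j(c_\infty-c_j)\le2. \tag{12}$$

The last run of stage $j$ contributes $\lambda_j^2(v_1+c_jv_2)^2$ to $\sum(v\cdot x_t)^2$. This tends to infinity if $v_1+c_\infty v_2\ne0$, and is at least $v_2^2$ otherwise. Thus $N=\{0\}$.

For a run at scale $\lambda$ in stage $j$, consider $\Delta(\pi,2|s|\lambda/\lambda_j)$. Let $W(s)$ be the sum of these numbers over all runs. We claim that $W(1/2)<\infty$ almost surely.

Stage $j$ has no success with probability at most $e^{-j}$. So all but finitely many stages succeed, and the last runs make a finite contribution.

For the other runs, let $L$ be the number of runs in stage $j$, and let $p$ be the success probability of one run. We may assume $p<1$. Given $L$, each run $l<L$ has the law of a run conditioned to fail. By (11), its expected value of $\int|\pi'|$ is at most $\sqrt{\mathcal I}/(1-p)$. It has $\lambda/\lambda_j=2^{-j(L-l)}$, and $P(L\ge2)\le1-p$. The expected contribution of these runs is therefore at most $\sqrt{\mathcal I}/(2^j-1)$. This proves the claim. By dominated convergence, $W(s)\to0$ as $s\to0$.

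Assign independent error vectors in advance to all possible runs, and condition on all their components $e^\perp$. This fixes the regressors and the vector $v=(-c_\infty,1)$. The parameter keeps its prior law, and the $\zeta$'s are independent of it and of each other, with densities $\pi$.

Let $Q$ be the conditional law of $\Theta$ together with the sequence of $Z$'s. Let $Q_s$ be its image when $\Theta$ alone is translated by $sv$. The variation distance between product measures is at most the sum of the distances between their factors. So by (12),

$$\|Q_s-Q\|\le\int|p_0(\theta-sv)-p_0(\theta)|\,d\theta+W(s)\to0 .$$

The event $G=\{\mu_\infty=\delta_\Theta\}$ contains at most one parameter value for each sequence of $Z$'s. Its translates by the vectors $sv$ are therefore pairwise disjoint. Their $Q$-probabilities tend to $Q(G)$ as $s\to0$, which forces $Q(G)=0$. ∎

**Proof of Theorem 3.2.** We build $f$ from rare narrow components, each shaped to cancel the curvature of the likelihood of a large sample from the earlier ones.

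Fix a smooth $\chi\ge0$ supported in $[-1,1]$, with $\chi(0)>0$ and $\|\chi\|_2=1$. Let $a_j=10^{j+1}$. We take

$$f\propto\sum_{j\ge0}m_j\,g_{(j)}^2,\qquad g_{(j)}(z)=r_j^{-1/2}G_j\big((z-a_j)/r_j\big),$$

where $\|G_j\|_2=1$ and $g_{(j)}$ is supported in $[a_j-1,a_j+1]$. Start with $m_0=r_0=1$ and $G_0=\chi$.

*The shape of component $j$.* Let $F$ be the normalized mixture of the earlier components, and let $\mathcal I_j$ be its Fisher information. Choose $K$ so that $\Delta(\chi(\cdot/K)^2,\sqrt{\mathcal I_j})<2^{-j}$. Let $G_j(z)\propto e^{z^2/4}\chi(z/K)$.

For an integer $n$, put $r=(n\mathcal I_j)^{-1/2}$. Let $e_1,\dots,e_n$ have density $F$ and let $Y$ have density $G_j^2$, all independently. Define

$$q(z)=G_j(Y+z)^2\prod_{i=1}^nF(e_i+rz).$$

We apply the Bernstein–von Mises theorem [van der Vaart (1998, theorem 10.1)]. It states that $\prod_iF(e_i+rz)$, normalized as a density in $z$, is at $L^1$-distance $o_P(1)$ from a normal density with variance one and mean $Y_n$, where $Y_n$ is asymptotically standard normal. Its hypotheses are differentiability in quadratic mean with positive information, uniformly consistent tests, and a prior density that is positive and continuous near the truth. They hold because $\sqrt F$ is smooth with compact support: use the sample mean for the tests, and a uniform prior on a long interval.

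Now $G_j(z)^2e^{-z^2/2}\propto\chi(z/K)^2$, and $G_j$ is bounded and continuous. So $\Delta(q,\sqrt{\mathcal I_j})<2^{-j}$ whenever $|Y|$, $|Y_n|$ and the $L^1$-error are below a threshold independent of $n$. Hence there is $b>0$ such that, for all large $n$,

$$P\big(\Delta(q,\sqrt{\mathcal I_j})<2^{-j}\big)\ge b. \tag{13}$$

*Its width and weight.* Set

$$r_j=r,\qquad m_j=\frac{16j^2}{b\,n\log n},\qquad T_j=\Big\lceil\frac{\log n}{4j}\Big\rceil .$$

Let $\omega_j$ be the $L^2$-modulus of continuity of $\sqrt{m_j}\,g_{(j)}'$. For a constant $C_j$ independent of $n$,

$$m_j\|g_{(j)}'\|_2^2\le\frac{C_j}{\log n},\qquad \omega_j(s)^2\le\frac{C_j\min(1,s^2/r^2)}{\log n}.$$

Since $\tau(s)\to0$, we have $\int_0^1\min(1,s^2/r^2)\,\tau(s)\,ds/s=o(\log n)$. Also $\Lambda_j\le\Lambda_{j-1}2^jn^{1/4}$. We can therefore fix $n$ so large that (13) holds and

$$Kr\le1,\qquad nm_j\le\tfrac14,\qquad m_j\le m_{j-1}/200,\qquad \Lambda_j\le\sqrt n,$$

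$$m_j\|g_{(j)}'\|_2^2+\int_0^1\omega_j(s)^2\,\tau(s)\,\frac{ds}s\le2^{-j}.$$

This completes the induction. The supports are well separated, so $\omega(s)^2\le\sum_j\omega_j(s)^2$ for $s\le1$. Thus $f$ has the required regularity. It has finite variance, and a translation gives it mean zero without affecting the rest of the argument.

*The blocks.* Let $u^j$ have $n+1$ entries, all equal to $(n+1)^{-1/2}$. With probability at least $(nm_j/2)(1-2nm_j)\ge nm_j/4$, one error in the run comes from component $j$ and all the others come from earlier components. Call that error $e_0=a_j+rY$.

The positive differences $a_j-a_i$ are distinct multiples of ten. So any common shift that keeps all these errors in the support of $f$ keeps each in its own component. Hence $\prod_{i=0}^nf(e_i+rz)\propto q(z)$, and

$$\Delta(\pi,1)=\Delta\big(q,1/(r\sqrt{n+1})\big)\le\Delta(q,\sqrt{\mathcal I_j}).$$

By (13) the success probability is at least $bnm_j/4=4j^2/\log n\ge j/T_j$. Lemma A.5 applies, and $\Lambda_j\le\sqrt n$ gives $|x_t|\le2$. Q.E.D.

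**Proof of Theorem 3.3.** *Sufficiency.* Now let $\tilde P$ be the model with a standard normal prior and error density $f$. Then $P\ll\tilde P$.

If $\ell''\le-c$ with $c\in(0,1]$, then $-\nabla^2\log\tilde p_n\ge cV_n$. The inequality of Brascamp and Lieb (1976) bounds the covariance matrix of such a density by $(cV_n)^{-1}$. Hence $\tilde{\mathrm E}\int\|\theta-\Theta\|_{V_n}^2\,d\tilde\mu_n\le2d/c$. Step 2 above gives (2) for $\tilde\mu_\infty$, and so for $\mu_\infty\ll\tilde\mu_\infty$.

If $\ell''$ is also bounded below, integration by parts gives $J_n\le CV_n$, and Step 3 applies.

*Necessity in (a).* Suppose $\sup\ell''\ge0$. By Assumption B, $f$ is bounded and vanishes at infinity. If all $u_i\ne0$, the function $q(z)=\prod_if(e_i+u_iz)$ depends continuously in $L^1$ on $e$. Every nonempty open set of error vectors has positive probability. By Lemma A.5, applied with blocks $u/|u|$, it suffices to find $u$ and $e$ that make $\Delta(q,1/|u|)$ arbitrarily small.

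We use the following fact. Let $F\in C^2$ tend to $-\infty$ at infinity, with $e^F$ integrable, and suppose that $F''\ge-\epsilon$ at every global maximum, where $\epsilon>0$. Then

$$\limsup_n\Delta(e^{nF},n^{-1/2})\le\sqrt{2\epsilon}. \tag{14}$$

To see this, let $q_n$ be the density proportional to $e^{nF}$. Take a smooth $\rho$ with values in $[0,1]$, equal to one near the maxima and compactly supported in $\{F''>-2\epsilon\}$. The mass of $q_n$ on $\{\rho\ne1\}$ is exponentially small. Integration by parts gives

$$\int\rho^2(nF')^2q_n=-\int(n\rho^2F''+2n\rho\rho'F')\,q_n\le2n\epsilon+o(1).$$

So $\int|(\rho q_n)'|\le\sqrt{2n\epsilon}+o(1)$, which proves (14).

If $\ell''$ vanishes at every global maximum of $\ell$, we apply (14) with $F=\ell$ and $u=(1,\dots,1)$, and we are done.

Otherwise let $z_0$ be a global maximum with $\ell''(z_0)<0$. For $\kappa>0$ and $z_1\in\mathbb R$, put $F(z)=\ell(z)-\kappa(z-z_1)^2/2$ and $b^2=n\kappa/|\ell''(z_0)|$. By dominated convergence, as $m\to\infty$,

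$$f(z)^n\Big[f\big(z_0+b(z-z_1)/\sqrt m\big)\big/f(z_0)\Big]^m\to e^{nF(z)}\quad\text{in }L^1 .$$

The left side is proportional to a function $q$ with $|u|^2=n+b^2\ge n$. It remains to choose $\kappa$ and $z_1$ so that (14) applies for a given $\epsilon$.

We claim that there are $\bar z$ and $\kappa_0\ge0$ with $\ell''(\bar z)\ge\kappa_0-\epsilon/2$ and

$$\ell(z)\le\ell(\bar z)+\ell'(\bar z)(z-\bar z)+\kappa_0(z-\bar z)^2/2\quad\text{for all }z. \tag{15}$$

Given these, take $\kappa=\kappa_0+\epsilon/2$ and choose $z_1$ so that $F'(\bar z)=0$. Then $\bar z$ is the only global maximum of $F$, and $F''(\bar z)\ge-\epsilon$, as required.

If $\sup\ell''$ is finite, the claim holds with $\kappa_0=\sup\ell''$.

If it is infinite, then $G(z)=\ell(z)-z^2/2$ is not concave, and $G(z)/|z|\to-\infty$. So $G$ has an affine majorant $A$ that touches it at two points $z_-<z_+$ and lies strictly above it between them. We have $G''(z_\pm)\le0$, so the maximum of $G''$ on $[z_-,z_+]$, which is positive, is attained at an interior point $\bar z$. The second-order Taylor polynomial $T$ of $G$ at $\bar z$ dominates $G$ on this interval. The convex function $T-A$ is negative at $\bar z$ and nonnegative at $z_\pm$, so $T\ge A\ge G$ outside the interval. This gives (15) with $\kappa_0=\ell''(\bar z)$.

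*Necessity in (b).* By (a), we may suppose that $\sup\ell''<0$ and $\inf\ell''=-\infty$. Call a run *$\delta$-sharp* if $\pi$ gives mass above $1-\delta$ to some interval of length $\delta$. We first find a block for which this has positive probability.

Take $K>8/\delta^3$ and an interval $[\bar z-a,\bar z+a]$ on which $\ell''\le-K$. Since $\ell'$ maps onto $\mathbb R$, there is $e_0$ with $\ell'(e_0)=-n\ell'(\bar z)$. The density $q(z)\propto f(e_0+z)f(\bar z+z)^n$ satisfies

$$-z(\log q)'(z)\ge nK\min(z^2,a|z|),\qquad \int-z(\log q)'\,q=1 .$$

For large $n$, Markov's inequality shows that $q$ gives mass at most $8/(K\delta^2)<\delta$ to $\{|z|>\delta/(2\sqrt{n+1})\}$. So this error vector is $\delta$-sharp for the block with $n+1$ equal entries. By continuity, so is a neighborhood of it.

In stage $j$, run such a block with $\delta=4^{-j}$ at slope $c_j$ until a run is sharp. Double the scale after every run, including between stages. Let $\lambda_j$ be the last scale in stage $j$, and put $c_{j+1}=c_j+2^{-j}/\lambda_j$.

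For $v=(-c_\infty,1)$, stage $j$ contributes $O(4^{-j})$ to $\sum(v\cdot x_t)^2$. So $N\ne\{0\}$. By the Borel–Cantelli lemma, for all large $j$ the sharp run estimates $\Theta_1+c_j\Theta_2$ to within $4^{-j}/\lambda_j$. Two consecutive estimates then give $\Theta_2$ to within $2^{1-j}$. Hence $\Theta$ is a function of the data, and the count is not exact. Q.E.D.

**Proof of Proposition 4.1.** Almost surely $z_t$ has at least two limit points. So the only $v\in N$ with $v_2=0$ is $v=0$. Either $N=\{0\}$, or $N$ is spanned by a vector $(-a,1,-b)$ with $\sum(p_t-a-bz_t)^2<\infty$. Apply Theorem 2.1. Q.E.D.
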